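# The price of embedding in calibrated goodness of fit tests

Claude

*Autonomous unpublished manuscript*

**Summary**

A parametric family can be tested by embedding it in the model $f_\eta\,g(F_\eta)$ and calibrating, with a p-value, the posterior expected squared Hellinger distance to the family. The null quantiles of this statistic give the width of the interval hypothesis that is implicitly tested. Rousseau (2007) proved that the bound on this width for known $\eta$ remains valid for unknown $\eta$ if the shapes $g$ are not too rough. She also conjectured that the posterior contracts faster when $\eta$ is known.

We find the limits of these statements for regular families with a compact $d$-dimensional parameter set. Suppose that the shapes have total variation up to $e^{L_n}$ and that $L_n/n$ dominates the rate given by the usual prior mass and entropy conditions. The width is then at most $(2+o(1))\{1-\exp(-dL_n/2n)\}$. For polynomial sequences, a fixed prior attains this bound, constant included. Any prior giving no mass to shapes that reproduce a null density has arbitrarily small perturbations, asymptotically invisible when $\eta$ is known, for which the width tends to its maximal value. Finally we disprove the conjecture, and exhibit an embedded prior for which the exponent of the width varies with the true parameter.

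*Keywords and Phrases:* Embedding; Goodness of fit tests; Lower bounds; Nuisance parameters; Posterior contraction; p-values.

## 1. INTRODUCTION

A goodness of fit test is meant to decide whether a family $\mathcal F=\{f_\eta,\eta\in\Theta_0\}$ is close enough to the truth. Robert and Rousseau (2003) measure closeness by the posterior expected distance to $\mathcal F$ in a nonparametric model. They calibrate it by a conditional predictive p-value (Bayarri and Berger, 2000). Rousseau (2007) pointed out that this amounts to testing an interval null hypothesis whose width, or tolerance, is a null quantile of the statistic. The tolerance is therefore governed by the posterior contraction rate under the null. Salomond (2018) uses this rate directly as a threshold.

Following Verdinelli and Wasserman (1998), the nonparametric model is often taken to be

$$f_{\eta,g}(x)=f_\eta(x)\,g(F_\eta(x)),\tag{1}$$

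where $F_\eta$ is the distribution function of $f_\eta$ and the *shape* $g$ is a density on $[0,1]$ with prior $\pi_1$. The appeal of (1) is that every null density corresponds to the uniform shape. One hopes that it suffices to study $\pi_1$ on uniform data, as if $\eta$ were known.

Theorem 2 of Rousseau (2007) supports this hope. If standard conditions give the rate $\rho_n$ for the squared Hellinger distance with known $\eta$, then the same rate holds in (1), at every true parameter. The theorem has one further assumption on the shapes: a smoothness constant of $\log g$ must be at most $e^{O(n\rho_n)}$ on a sieve. A later remark conjectures an inequality in the other direction, namely that the posterior with known $\eta$ is the faster of the two.

In this paper we show that the smoothness assumption reflects a real cost, and we compute its worst case. A single oscillating shape is easily told from the uniform one. When $\eta$ varies, however, it generates a very large number of unrelated densities, and their mixture can be indistinguishable from the null model. The posterior may then settle on that shape. We also show that embedding can make the tolerance polynomially *smaller*, so that the conjecture fails.

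The closest earlier construction is that of Barron, Schervish and Wasserman (1999), in which a mixture of many histograms with holes imitates the uniform law. Their prior is inconsistent without any nuisance parameter, and it violates the entropy conditions of Ghosal, Ghosh and van der Vaart (2000) and Walker (2004). Our priors satisfy conditions of this type, and the excess entropy is created by $\eta$ alone. The counting argument is a form of the soft covering principle of Wyner (1975) and Han and Verdú (1993).

Diaconis and Freedman (1986) showed that an unknown location can destroy consistency for Dirichlet priors. A Kullback–Leibler condition removes that difficulty (Ghosal, Ghosh and Ramamoorthi, 1999), but it does not remove the one studied here. For upper bounds we use the square root method of Walker (2004) and Walker, Lijoi and Prünster (2007), and for lower bounds the prior mass argument of Castillo (2008). We know of no earlier lower bound for the cost of embedding.

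Section 2 gives the sharp bound, Section 3 its consequences for the calibrated test, and Section 4 the counterexamples to the conjecture. The longer proofs are in the Appendix.

## 2. HOW MUCH CAN AN UNKNOWN PARAMETER WIDEN THE NULL HYPOTHESIS?

### 2.1. Setting and assumptions

Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2=2-2\int\sqrt{ff'}$, and call the last integral the affinity. The set $\Theta_0\subset\mathbb R^d$ is a compact box with nonempty interior, and the $f_\eta$ are positive densities on a common open interval. The prior is $\pi=\nu\otimes\pi_1$, where $\nu$ has a density bounded away from zero and infinity on $\Theta_0$.

We call the family *regular* if there are $A\ge1$ and $\kappa>0$ such that, for all $\eta_0$, all $\eta\neq\eta'$ and all $t>0$,

- **(F1)** $h(f_\eta,f_{\eta'})\le A|\eta-\eta'|$;
- **(F2)** $P_{\eta_0}\big[\,|F_\eta(X)-F_{\eta'}(X)|\le t|\eta-\eta'|\,\big]\le At^\kappa$.

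**Example 1 (Location and scale).** The normal and logistic location and location–scale families are regular. Condition (F1) follows from boundedness of the Fisher information. The mean value theorem gives
$$|F_\eta(x)-F_{\eta'}(x)|\ge c|\eta-\eta'|\,|\alpha+\alpha'x|\,f_{\eta_0}(x)^C$$
for some $\alpha,\alpha'$ with $|\alpha|+|\alpha'|=1$. Each of $|\alpha+\alpha'X|$ and $f_{\eta_0}(X)$ is below $s$ with probability $O(\sqrt s)$, which gives (F2).

Unless stated otherwise, $X_1,\dots,X_n$ are drawn from $f_0=f_{\eta_0}$, with distribution function $F_0$, so that the $U_i=F_0(X_i)$ are uniform. We compare

$$H_n=E^{\pi}[h^2(f_{\eta,g},\mathcal F)\mid X]\qquad\text{and}\qquad H_n^0=E^{\pi_1}[h^2(g,1)\mid U].\tag{2}$$

We also use $\bar H_n=E^\pi[h^2(f_{\eta,g},f_0)\mid X]\ge H_n$. A bound on $H_n$ that holds with probability tending to one ("w.h.p.") applies to each of its fixed quantiles, that is, to the tolerance.

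The integrated likelihood ratios are
$$R_n(B)=\int_B\prod_{i=1}^n\frac{f_{\eta,g}}{f_0}(X_i)\,d\pi,\qquad R_n^0(B)=\int_B\prod_{i=1}^n g(U_i)\,d\pi_1,$$
and we omit $B$ when it is the whole space. Let $T(g)$ be the total variation of the function $g$, and $C_g$ the Lipschitz constant of $\log g$. When $C_g$ is finite, $T(g)=\int|g'|\le C_g$. Finally put
$$\Psi(x)=2(1-e^{-x/2}).$$

We say that $\pi_1$ satisfies **(R)** with rate $\rho_n$ if there are sieves $S_n'$ and positive constants $c_1$, $c_2$ and $c_3<c_2/2$ such that, for large $n$:

- $S_n'$ is covered by sets of squared Hellinger diameter at most $\rho_n$, and the square roots of their masses sum to at most $e^{c_1n\rho_n}$;
- the complement of $S_n'$ has mass at most $e^{-(c_2+1)n\rho_n}$;
- $\pi_1[d_K(1,g)\le\rho_n]\ge e^{-c_3n\rho_n}$, where $d_K(1,g)=\int(\log^2g-\log g)$.

For the rates used below, these are conditions (i)–(iii) of Rousseau's Theorem 2. Her smoothness assumption holds if $\log C_g=O(n\rho_n)$ on $S_n'$. Her conditions (17) and (18) on the family hold for the logistic location family, since there $|\partial f_{\eta'}/\partial\eta'|\le e^{|\eta-\eta'|}f_\eta$.

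### 2.2. An upper bound and a matching lower bound

**Theorem 1.** *Assume (F1). Let $r_n\ge\log n$ and $L_n\ge0$, and suppose that for large $n$:*

- *(a) $R_n^0\ge e^{-r_n}$ w.h.p.;*
- *(b) there are sets $S_n=\bigcup_jS_{n,j}$ with $\pi_1(S_n^c)\le e^{-r_n}n^{-d-2}$, where each $S_{n,j}$ has squared Hellinger diameter at most $r_n/n$ and $\sum_j\pi_1(S_{n,j})^{1/2}\le e^{c_1r_n}$;*
- *(c) $T(g)\le e^{L_n}$ for all $g\in S_n$.*

*Then there is a constant $C$ such that, for every $\eta_0$, w.h.p.*

$$\bar H_n^{1/2}\le\Psi(dL_n/n)^{1/2}+C(r_n/n)^{1/2}.\tag{3}$$

The proof, in Section 6.2, is a covering argument like Rousseau's, in which we keep track of the constant in front of $L_n$. Condition (a) plays the role of the prior mass condition. If $L_n=O(r_n)$ we recover the conclusion that embedding costs nothing. Our main result is that the first term of (3) cannot be reduced for any regular family.

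**Theorem 2.** *Assume (F1) and (F2). Let $0<a<b\le1$, $\ell>0$, $r_n=n^a$ and $L_n=\ell n^b$. There is a prior $\pi_1$, not depending on $n$, which satisfies (a)–(c), with $C_g\le e^{L_n}$ on $S_n$, and for which*

$$\frac{H_n^0}{n^{a-1}}\to1,\qquad\frac{H_n}{\Psi(dL_n/n)}\to1\tag{4}$$

*in probability, for every $\eta_0\in\Theta_0$. This prior also satisfies (R) with $\rho_n=n^{a-1}\log^5n$, on sieves where $\log C_g=O((n\rho_n)^{b/a})$.*

The proof is in Sections 6.3 and 6.4.

**Remark 1.** The ratio $b/a$ can be arbitrarily close to one. Taking the logistic location family, we see that the bound $e^{O(n\rho_n)}$ in Rousseau's theorem cannot be replaced by $\exp\{(n\rho_n)^{1+\varepsilon}\}$ for any $\varepsilon>0$.

**Remark 2.** If $b<1$, the tolerance is equivalent to $dL_n/n$, so each unknown coordinate costs $L_n/n$. If $b=1$, it converges to $\Psi(d\ell)>0$. The embedded posterior is then inconsistent at every null density, although the rate with known $\eta$ can have an exponent as close to the parametric one as we wish.

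## 3. CONSEQUENCES FOR THE CALIBRATED TEST

Without a bound on roughness, the phenomenon occurs arbitrarily close to any prior that does not charge
$$\tilde{\mathcal F}=\{g:\ f_{\eta,g}\in\mathcal F\text{ for some }\eta\in\Theta_0\}.$$
Sets of this kind appear in Theorem 5 of Rousseau (2007) as a cause of inconsistency of Bayes factors.

**Theorem 3.** *Assume (F1) and (F2), and let $\pi_1$ be any prior with $\pi_1(\tilde{\mathcal F})=0$. There are positive, Lipschitz, non-uniform shapes $g_1,g_2,\dots$ with the following properties. Fix $\delta\in(0,1)$, and let $\pi_1^\delta$ be the sum of $(1-\delta)\pi_1$ and of atoms of mass $\delta2^{-j}$ at the $g_j$.*

- *(i) Let the $U_i$ have a density $g_*$ in the Kullback–Leibler support of $\pi_1$, different from all $g_j$. The posteriors given $U$ under $\pi_1$ and $\pi_1^\delta$ are w.h.p. within $e^{-cn}$ in total variation, for some $c>0$.*
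- *(ii) Under $\nu\otimes\pi_1^\delta$, $H_n\to2$ in probability, uniformly in $\eta_0\in\Theta_0$.*
- *(iii) Let the data have a density $f_*\notin\mathcal F$ in the Kullback–Leibler support of $\nu\otimes\pi_1$, at which the posterior from $\nu\otimes\pi_1$ is Hellinger consistent. Under $\nu\otimes\pi_1^\delta$, $H_n\le c_*$ w.h.p. for some $c_*<2$.*

The proof is in Section 6.5. The statistic is thus larger under the null than under these alternatives, and the calibration works backwards.

**Corollary 4.** *Let $\mathcal F$ be the normal location–scale family, and let $\hat\eta$ be the sample mean and standard deviation. Let $f_*$ be as in (iii), with a finite fourth moment, and suppose that its mean and standard deviation form a point $\eta^\perp\in\Theta_0$. With the prior $\nu\otimes\pi_1^\delta$, the conditional predictive p-value of $H_n$ given $\hat\eta$ tends to $1$ in probability under $f_*$.*

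*Proof of Corollary 4.* Let $Y$ be a null sample. By sufficiency, $q_n(t)=P[H_n(Y)\le c_*\mid\hat\eta(Y)=t]$ does not depend on the parameter. The p-value is the conditional probability of $H_n(Y)>H_n(X)$, so it is at least $1-q_n(\hat\eta)$ when $H_n(X)\le c_*$. By (ii), $q_n(\hat\eta)\to0$ in probability under $f_{\eta^\perp}$.

Prokhorov's theorem states that the central limit theorem holds in total variation if the summands have a finite nonsingular covariance and some convolution power has a density (see Bally and Caramellino, 2016). It applies to $(X_i,X_i^2)$ under both $f_*$ and $f_{\eta^\perp}$, with the same centring. The two laws of $\hat\eta$ are therefore contiguous, and $q_n(\hat\eta)\to0$ under $f_*$ as well. Part (iii) concludes the proof. ∎

## 4. IS THE POSTERIOR FASTER WHEN THE PARAMETER IS KNOWN?

The preceding examples agree with the direction of Rousseau's conjecture. It is nevertheless false, even under all the assumptions of her Theorem 2.

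**Theorem 5.** *Consider the logistic location family with $\Theta_0=[0,1]$ and $\nu$ uniform, and let $0<a'<a<1$. There is a prior with $\pi_1(\tilde{\mathcal F})=0$ which satisfies (R) with $\rho_n=n^{a-1}\log^5n$, on sieves where $\log C_g=O(\log^2n)$, and for which the following holds at every $\eta_0$. We have $H_n^0/n^{a-1}\to1$ in probability, and w.h.p.*
$$\tfrac12n^{a'-1}\le H_n\le\bar H_n\le Cn^{a'-1}.$$

The proof is in Section 6.6. Together with Theorem 2, this shows that the two statistics in (2) can have any pair of distinct exponents in $(-1,0)$.

The prior of Theorem 5 is designed to favour shapes near a translate of the null density. The next example has no such preference. It uses the exponential family and a piecewise constant hazard with independent, identically distributed heights.

Let $f_\eta(x)=\eta e^{-\eta x}$ and $\Theta_0=[\eta_-,\eta_+]\subset(0,\infty)$, and fix $\beta>0$. Let $g$ be the density of $1-e^{-Y}$, where $Y$ has hazard rate $\xi_j$ on $[\beta\log j,\beta\log(j+1))$, $j\ge1$. The $\xi_j$ are i.i.d. on a compact interval of $(0,\infty)$ containing $[\eta_-/\eta_+,\eta_+/\eta_-]$, with a density bounded away from zero and infinity. The uniform shape corresponds to $\xi_j\equiv1$, and the $\xi_j$ may have mean and mode equal to one.

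**Theorem 6.** *For this prior and every $\eta_0\in\Theta_0$,*
$$H_n^0=n^{-\frac{\beta}{\beta+1}+o_P(1)},\qquad H_n=n^{-\frac{\beta\eta_0}{\beta\eta_0+\eta_-}+o_P(1)},$$
*and $\bar H_n$ has the same exponent as $H_n$. The posterior distribution of $\eta$ concentrates at $\eta_-$, whatever the value of $\eta_0$.*

The proof is in Section 6.7.

**Example 2.** Take $\beta=1$ and $\Theta_0=[1,10]$. The tolerance is $n^{-1/2+o(1)}$ when the parameter is known. When it is unknown the tolerance is $n^{-\eta_0/(\eta_0+1)+o(1)}$, so the exponent ranges from $-1/2$ to $-10/11$. Rousseau observed a dependence of the order on the true parameter for non-embedded priors. Embedding does not by itself prevent it.

**Remark 3.** A small $\eta$ stretches the grid and leaves fewer heights to estimate, so the posterior uses $\eta$ as a bandwidth. Deliberate rescaling is known to improve rates (van der Vaart and van Zanten, 2009); here it is a by-product of embedding. In particular, the posteriors of $\eta$ under the null and embedded models need not be similar, as one might expect when designing importance samplers (Tokdar and Martin, 2011). The shapes in Theorem 6 are discontinuous, so this example, unlike Theorem 5, is outside the assumptions of Rousseau's Theorem 2.

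## 5. DISCUSSION

The rate of $\pi_1$ on uniform data does not determine the tolerance of the embedded test, in either direction. An upper bound requires control of roughness, and Theorems 1 and 2 give its worst-case cost. A lower bound requires an examination of $\pi_1$ near all the shapes that reproduce $f_0$, and not only near the uniform one.

The priors in Theorems 2, 3 and 5 are built for the purpose. They limit what a general theorem can assert, and we do not claim that priors in common use behave in this way.

## 6. APPENDIX

### 6.1. Three elementary bounds

The letters $c$ and $C$ denote positive constants that may change from line to line.

First, $E_0R_n(B)\le\pi(B)$. If $B\subset\bigcup_jB_j$ and, for each $j$, every mixture of densities in $B_j$ has affinity at most $\alpha$ with $f_0$, then

$$E_0R_n(B)^{1/2}\le\alpha^n\sum_j\pi(B_j)^{1/2}.\tag{5}$$

This is Walker's inequality. It holds because $R_{i+1}(B_j)/R_i(B_j)$ is the ratio of such a mixture to $f_0$ at $X_{i+1}$. We use it together with the convexity of Hellinger balls.

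Call $B_n$ *negligible* if its posterior probability is $o_P(n^{-k})$ for every $k$. If $R_n\ge e^{-s_n}$ w.h.p., it suffices that $\pi(B_n)$ or $(E_0R_n(B_n)^{1/2})^2$ be at most $\exp(-s_n-n^c)$. The same statements hold for $R_n^0$.

Second,

$$h^2(f_{\eta,g},f_{\eta',g})\le\|f_{\eta,g}-f_{\eta',g}\|_1\le2A(1+2T(g))|\eta-\eta'|.\tag{6}$$

Indeed, $\|f_\eta-f_{\eta'}\|_1\le2A|\eta-\eta'|$ and $\sup g\le1+T(g)$. Moreover $s=\|F_\eta-F_{\eta'}\|_\infty\le A|\eta-\eta'|$, and $\int f_\eta|g(F_\eta)-g(F_{\eta'})|$ is at most the integral over $u$ of the variation of $g$ on $[u-s,u+s]$. That integral is at most $2sT(g)$.

Third, let $0<t\le1$, and let $\Omega_\eta$ be events with $P_\eta(\Omega_\eta)\ge1-s$. Uniformly in $\eta_0$,

$$P_0\Big[\int 1_{\Omega_\eta}\prod_i\frac{f_\eta}{f_0}(X_i)\,d\nu(\eta)\ge ct^dn^{-d/2}\Big]\ge1-C(s+t).\tag{7}$$

If $|\eta-\eta_0|\le t/\sqrt n$, the two laws of the sample are within $2At$ in $L_1$. The integrand is then at least $1/2$ with $P_0$-probability at least $1-s-Ct$. By Fubini's theorem and Markov's inequality, it is at least $1/2$ on half of the $\nu$-mass of this neighbourhood with the stated probability. We write $\bar R_n$ for the integral in (7) without the indicator.

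### 6.2. Proof of Theorem 1

Under $P_\eta$ the $F_\eta(X_i)$ are uniform. Apply (7) with $t=n^{-1/2}$ and $\Omega_\eta=\{\int\prod_ig(F_\eta(X_i))\,d\pi_1\ge e^{-r_n}\}$. By (a), this gives $R_n\ge cn^{-d}e^{-r_n}$ w.h.p. By (b), the posterior probability of $S_n^c$ is $O_P(n^{-2})$.

By (6) and (c), $\Theta_0$ can be cut into $N\le C(ne^{L_n})^d$ boxes on which $h^2(f_{\eta,g},f_{\eta',g})\le1/n$ for all $g\in S_n$. Since $h(f_{\eta,g},f_{\eta,g'})=h(g,g')$, the product of a box and a set $S_{n,j}$ has diameter at most $2(r_n/n)^{1/2}$. The square roots of the masses of these products sum to at most $N^{1/2}e^{c_1r_n}$.

Put $x_n=(dL_n+C_1r_n)/n$ with $C_1=2c_1+2d+3$, and
$$B=\{g\in S_n,\ h(f_{\eta,g},f_0)>\Psi(x_n)^{1/2}+2(r_n/n)^{1/2}\}.$$
Mixtures over a product that meets $B$ have affinity at most $1-\Psi(x_n)/2=e^{-x_n/2}$ with $f_0$. By (5),
$$E_0R_n(B)^{1/2}\le Cn^{d/2}e^{(c_1-C_1/2)r_n}.$$
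Since $r_n\ge\log n$, the posterior probability of $B$ is $O_P(n^{-2})$. The inequality $\Psi(x+y)\le\Psi(x)+y$ now gives (3). ∎

### 6.3. Shapes hidden by the parameter

**Lemma 7.** *Assume (F1) and (F2). There are constants $D$ and $m_0$ with the following property. Let $m\ge m_0$, $0<\tau\le1/m$ and $0<\lambda\le\log m$. Let $K,M$ be positive integers with*
$$K\ge\tau^{-D},\qquad\log M\le1/\tau,\qquad MK^d\ge e^{m\lambda}\tau^{-D}.$$
*Then there is a block of positive shapes $g_1,\dots,g_M$, with distribution functions $G_l$, such that:*

- *(i) $C_{g_l}\le K\tau^{-D}$, $\ \sup_u|G_l(u)-u|\le\tau$, and $d_K(1,g_l)\le D(\lambda+\tau)\log^2\tau$;*
- *(ii) $\big|\int\sqrt{f_{\eta,g_l}f_{\eta'}}-e^{-\lambda/2}\int\sqrt{f_\eta f_{\eta'}}\big|\le\tau$ for all $\eta,\eta'$;*
- *(iii) $\big\|M^{-1}\sum_l\int f_{\eta,g_l}^{\otimes n}\,d\nu-\int f_\eta^{\otimes n}\,d\nu\big\|_1\le\tau$ for all $n\le m$;*
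- *(iv) if $M\ge e^{m\lambda}\tau^{-D}$, then also $\|M^{-1}\sum_lg_l^{\otimes n}-1\|_1\le\tau$ for all $n\le m$.*

*Proof.* Put $p=e^{-\lambda}\ge\tau$ and $\varepsilon=\tau^8$. We take $D$ and then $m_0$ large, so that $\tau$ is small.

*Random sets.* Cut $[0,1]$ into $K$ equal cells. For each $l$, form a set $E_l$ by keeping each cell with probability $p$, all choices being independent. Let $\chi_l$ be its indicator, and put $\Delta=2(A/\varepsilon)^{1/\kappa}/K$. We claim that some realisation satisfies, for all $l,u,\eta,\eta'$,

$$\Big|\int_0^u(\chi_l-p)\Big|\le2\varepsilon,\qquad\Big|\int\sqrt{f_\eta f_{\eta'}}\,\{\chi_l(F_\eta)-p\}\Big|\le2\varepsilon,\tag{8}$$

and, whenever $l\ne l'$ or $|\eta-\eta'|\ge\Delta$,

$$\int(f_\eta\wedge f_{\eta'})\,\chi_l(F_\eta)\,\chi_{l'}(F_{\eta'})\le p^2+3\varepsilon.\tag{9}$$

Fix the arguments. The integrals in (8) have mean zero, and the one in (9) has mean at most $p^2$ if $l\neq l'$. If $l=l'$, the two indicators are independent unless $F_\eta(x)$ and $F_{\eta'}(x)$ lie in the same cell. By (F2), the mean is then at most $p^2+A(K|\eta-\eta'|)^{-\kappa}$, which is at most $p^2+\varepsilon$ when $|\eta-\eta'|\ge\Delta/2$.

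Changing the state of one cell $I$ changes the three integrals by at most $1/K$, $\{P_{\eta'}(F_\eta(X)\in I)/K\}^{1/2}$ and $2/K$ respectively. In each case the squares of these bounds sum to at most $8/K$. By McDiarmid's (1989) bounded differences inequality, each integral is within $\varepsilon$ of its mean, except with probability at most $2\exp(-K\varepsilon^2/4)$.

Moving $u,\eta,\eta'$ by at most $K^{-2}$ changes the integrals by at most $CK^{-1/2}\le\varepsilon$. This follows from (F1), the Cauchy–Schwarz inequality and the bound $\int f_\eta|\chi_l(F_\eta)-\chi_l(F_{\tilde\eta})|\le2AK|\eta-\tilde\eta|$, obtained as in (6). It therefore suffices to control a grid. The probability of some failure on the grid is at most $CM^2K^{4d}\exp(-K\varepsilon^2/4)<1$, which proves the claim. Fix such a realisation.

*The shapes.* Define
$$\tilde\chi_l(u)=\varepsilon^{\min\{1,\ K\operatorname{dist}(u,E_l)/\varepsilon\}},\qquad g_l=\tilde\chi_l\Big/\!\int\tilde\chi_l,\qquad w_l=\chi_l/p.$$
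Then $C_{g_l}\le K\varepsilon^{-1}\log(1/\varepsilon)$ and $\|\tilde\chi_l-\chi_l\|_1\le3\varepsilon$. By (8), $\|g_l-w_l\|_1\le8\varepsilon/p$ and $|G_l(u)-u|\le10\varepsilon/p$.

The function $\log\tilde\chi_l$ is bounded in absolute value by $\log(1/\varepsilon)$ and vanishes outside a set of measure at most $\lambda+2\varepsilon$. Also $|\log\int\tilde\chi_l|\le\lambda+C\varepsilon/p$. This proves (i). Part (ii) follows from (8), because $\sqrt{w_l}=\chi_l/\sqrt p$ and $\|\sqrt{g_l}-\sqrt{w_l}\|_2^2\le8\varepsilon/p$.

*Second moment.* By marginalisation it suffices to treat $n=m$. Cut $\Theta_0$ into boxes $Q$ with sides of order $\varepsilon$. Let $f_Q$ be the null density at a point of $Q$, and let $\nu_Q$ be $\nu$ conditioned on $Q$. For $\eta\in Q$,
$$\|f_Q\,w_l(F_\eta)-f_{\eta,g_l}\|_1\le C\varepsilon/p,\qquad\|f_Q-f_\eta\|_1\le C\varepsilon.$$
The corresponding $m$-fold products thus differ by at most $Cm\varepsilon/p\le C\tau^6$ in $L_1$.

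Under $f_Q^{\otimes m}$ consider
$$Z=\frac1M\sum_l\int\prod_{i=1}^mw_l(F_\eta(X_i))\,d\nu_Q(\eta).$$
We have just seen that $EZ\ge1-C\tau^6$. Next, $EZ^2$ is the average of $\{\int f_Q\,w_l(F_\eta)w_{l'}(F_{\eta'})\}^m$ over two independent pairs $(l,\eta)$ and $(l',\eta')$. When (9) applies, the inner integral is at most $1+C\varepsilon/p^2$. Otherwise it is at most $p^{-1}(1+C\varepsilon/p)$, and this case has probability at most $CM^{-1}(\Delta/\varepsilon)^d$. Hence
$$E(Z-1)^2\le\frac{Cm\varepsilon}{p^2}+C\tau^6+\frac{Ce^{m\lambda}}{MK^d}\,\varepsilon^{-d(1+1/\kappa)}\le C\tau^5.$$
With $\nu_Q$ in place of $\nu$, the norm in (iii) is therefore at most $C\tau^{5/2}\le\tau$. Averaging over $Q$ gives (iii).

For (iv), repeat the computation with $\nu_Q$ a point mass. The exceptional case is then $l=l'$, which has probability $1/M$. ∎

We record three consequences for a block $\mathcal C$ over which a prior mass $v$ is spread evenly.

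By (ii), both $h^2(g_l,1)$ and $h^2(f_{\eta,g_l},\mathcal F)$ are within $2\tau$ of $\Psi(\lambda)$, for all $\eta$.

By (iii), $E_0|R_n(\mathcal C)/v-\bar R_n|\le\tau$ for $n\le m$.

By (6) and (i), $\Theta_0$ can be cut into at most $K^d\tau^{-C}$ boxes on which each $f_{\eta,g_l}$ moves by at most $\tau$ in Hellinger distance. Thus (5) gives, for every $n$,

$$\big(E_0R_n(\mathcal C)^{1/2}\big)^2\le vMK^d\tau^{-C}\,(e^{-\lambda/2}+2\tau)^{2n}.\tag{10}$$

The same bound holds for $R_n^0$ without the factor $K^d\tau^{-C}$.

### 6.4. Proof of Theorem 2

Indices $m$ run over the integers above a sufficiently large constant, and $\tau_m=\exp(-\log^2m)$. We regard the index of a shape as part of the parameter. Fix $\varepsilon\in(0,1/2)$.

*Step 1: a prior with rate $n^{a-1}$.* Let $\mathcal C_m$ be the block of Lemma 7 with
$$\tau=\tau_m,\qquad\lambda=m^{a-1},\qquad K=\lceil\tau_m^{-D}\rceil,\qquad M=\lceil e^{m^a}\tau_m^{-D}\rceil.$$
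Let $\mu_a$ be the prior that gives $\mathcal C_m$ a mass proportional to $me^{-m^a}$. On $\mathcal C_m$ we have $\log C_g=O(\log^2m)$.

For large $m$, $\exp(-m^{a-1}/2)+2\tau_m\le\exp\{-(m+1)^{a-1}/2\}$. Hence (10) gives, for $R_n$ and equally for $R_n^0$,

$$\big(E_0R_n(\mathcal C_m)^{1/2}\big)^2\le\exp\{C\log^2m-n(m+1)^{a-1}\}.\tag{11}$$

It follows that under $\mu_a$, w.h.p.,

$$R_n^0\ge cne^{-n^a},\qquad|\log R_n+n^a|\le C\log^2n.\tag{12}$$

The lower bounds come from the block $\mathcal C_n$, by Lemma 7(iii), (iv) and (7). The upper bound comes from (11) for $m<n$, and from the total prior mass of the blocks with $m\ge n$.

The blocks with $m>(1+\varepsilon)n$ have total mass at most $\exp\{-(1+c)n^a\}$. For $m<(1-\varepsilon)n$, the right side of (11) satisfies the same bound. So only the blocks with $|m/n-1|\le\varepsilon$ are not negligible, in both problems. Since $\varepsilon$ is arbitrary, under $\mu_a$ both $H_n^0/n^{a-1}$ and $H_n/n^{a-1}$ tend to one.

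*Step 2: rough shapes.* Put $\delta_m=1/\log m\le1/8$. Let $\gamma_m$ be the single shape of Lemma 7 with
$$\tau=\tau_m,\qquad M=1,\qquad K=\lceil e^{(1-2\delta_m)L_m}\rceil,\qquad\lambda=(1-3\delta_m)\,dL_m/m.$$
Since $\delta_mL_m/\log^2m\to\infty$, the lemma applies and $\log C_{\gamma_m}\le(1-\delta_m)L_m$. Let $\mu^*$ give $\gamma_m$ a mass proportional to $\exp(-m^a+m^{a/2})$, and set
$$\pi_1=(\mu_a+\mu^*)/2.$$
By (10),

$$\big(E_0R_n(\gamma_m)^{1/2}\big)^2\le\exp\Big\{-\frac{dL_m}m\big[(1-4\delta_m)n-m\big]\Big\}.\tag{13}$$

For $R_n^0$ the same bound holds without the term $-m$.

*Step 3: known parameter.* The sequence $L_m/m$ is nonincreasing. For $m\le2n$ the bound for $R_n^0(\gamma_m)$ is therefore at most $e^{-cL_n}$. The shapes $\gamma_m$ with $m>(1+\varepsilon)n$ have total mass at most $\exp\{-(1+c)n^a\}$. As $b>a$, (12) shows that the whole of $\mu^*$ is negligible. Step 1 gives the first limit in (4).

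*Step 4: unknown parameter.* By Lemma 7(iii) and (7), the shape $\gamma_n$ alone gives
$$R_n\ge\exp(-n^a+n^{a/2}/2)\quad\text{w.h.p.}$$
By the upper bound in (12), it is now $\mu_a$ that is negligible. So are the $\gamma_m$ with $m>(1+\varepsilon)n$.

For $m<(1-\varepsilon)n$ and $n$ large, the bracket in (13) is at least $\varepsilon n/2$, as one sees by treating $m\le n/4$ and $m>n/4$ separately. The right side of (13) is then at most $e^{-cL_n}$, so these shapes are negligible too.

For the remaining indices, $h^2(f_{\eta,\gamma_m},\mathcal F)=\Psi((1-3\delta_m)dL_m/m)+O(\tau_m)$. By concavity, $\Psi(x')/\Psi(x)$ lies between $1$ and $x'/x$. Letting $\varepsilon\to0$ gives the second limit in (4).

*Step 5: the assumptions.* Condition (a) follows from (12). Let $S_n$ consist of all shapes with index $m\le n(1+\delta_n/2)$. For large $n$, these satisfy $(1-\delta_m)L_m\le L_n$ and hence $C_g\le e^{L_n}$. The complement of $S_n$ has mass at most $\exp(-n^a-cn^a/\log n)$. The set $S_n$ has at most $e^{2n^a}$ elements, so covering it by singletons gives (b).

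For (R), let $S_n'$ consist of the shapes with $m^a\le8n\rho_n$. It has $e^{O(n\rho_n)}$ elements, its complement has mass at most $e^{-4n\rho_n}$, and $\log C_g=O((n\rho_n)^{b/a})$ on it. By Lemma 7(i), $d_K(1,g)\le Cn^{a-1}\log^4n\le\rho_n$ on $\mathcal C_n$, and this block has mass at least $e^{-n\rho_n}$. Thus (R) holds with $c_2=3$ and $c_3=1$. ∎

### 6.5. Proof of Theorem 3

We first bound the integrated likelihood ratio $R_n$ of the unperturbed prior. Let $G$ be the distribution function of $g$, and put
$$\omega(t)=\pi_1\Big[\inf_{\eta,\eta'}\|G\circ F_\eta-F_{\eta'}\|_\infty\le t\Big].$$
The infimum is attained by compactness, so $\omega(t)\to\pi_1(\tilde{\mathcal F})=0$ as $t\to0$.

Suppose that $G\circ F_\eta$ and $G\circ F_{\eta'}$ are both within $t$ of $F_0$ in supremum norm. Then
$$2t\ge\int_0^1|F_0\circ F_\eta^{-1}-F_0\circ F_{\eta'}^{-1}|=E_0|F_\eta(X)-F_{\eta'}(X)|\ge c|\eta-\eta'|,$$
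where the last step uses (F2). Consequently $\pi[\|G\circ F_\eta-F_0\|_\infty\le t]\le Ct^d\omega(t)$.

Let $\hat F_n$ be the empirical distribution function. Under sampling from $F$, the probability that $\sqrt n\|\hat F_n-F\|_\infty>s$ is at most $2e^{-2s^2}$ (Massart, 1990). Let $\Omega=\{\sqrt n\|\hat F_n-F_0\|_\infty\le s\}$. If $\sqrt n\|F-F_0\|_\infty\in[k-1,k]$, the probability of $\Omega$ under $F$ is at most $C_se^{-k^2}$. Summing over $k$,
$$E_0[1_\Omega R_n]\le C_s\,n^{-d/2}\omega_n,\qquad\omega_n=\sum_{k\ge1}k^d\,\omega(k/\sqrt n)\,e^{-k^2}\to0.$$
Hence $R_n=O_P(\omega_nn^{-d/2})$, uniformly in $\eta_0$.

Choose increasing integers $m_j\ge\max(m_0,e^j)$ such that $\omega_n\le4^{-j-1}$ for all $n>m_j$. Let $g_j$ be the shape of Lemma 7 with $m=m_j$, $\lambda=j$, $\tau=m_j^{-d-1}$, $M=1$ and $K$ large enough.

(i) Since $\int\sqrt{g_j}\to0$, truncating $g_*$ shows that $\int\sqrt{g_jg_*}\to0$. Thus $\alpha=\sup_j\int\sqrt{g_jg_*}<1$. Apply (5) with $g_*$ as the true density: the atoms contribute $O_P(\alpha^{2n})$ to the integrated likelihood ratio. By the Kullback–Leibler condition, $\pi_1$ contributes at least $e^{-\varepsilon n}$ w.h.p., for every $\varepsilon>0$. So the atoms have exponentially small posterior probability.

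(ii) Let $m_{j-1}<n\le m_j$. The atom $g_j$ contributes $\delta2^{-j}\{\bar R_n+O_P(n^{-d-1})\}$, and $1/\bar R_n=O_P(n^{d/2})$ by (7). The prior $\pi_1$ contributes $O_P(4^{-j}n^{-d/2})$, so its posterior weight tends to zero.

By (10), each fixed atom $g_i$ contributes an exponentially small amount, whereas $2^{-j}\ge1/(2n)$. For every fixed $I$, the posterior therefore concentrates on $\{g_i:i\ge I\}$. There $h^2(f_{\eta,g_i},\mathcal F)\ge\Psi(I)-2/m_I$, which tends to $2$ with $I$. All these bounds are uniform in $\eta_0$.

(iii) Let $F_*$ be the distribution function of $f_*$. By compactness, $\inf_\eta\|F_*-F_\eta\|_\infty>0$. By Lemma 7(i), there is $I$ such that all the $f_{\eta,g_j}$ with $j\ge I$ lie outside a fixed weak neighbourhood of $f_*$. Their posterior probability tends to zero, because the posterior is weakly consistent on the Kullback–Leibler support (Schwartz, 1965).

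For $j<I$ we have $h^2(f_{\eta,g_j},\mathcal F)\le h^2(g_j,1)<2$. Conditionally on the component $\pi_1$, the posterior expectation tends to $h^2(f_*,\mathcal F)<2$. Any $c_*<2$ larger than these finitely many numbers will do. ∎

### 6.6. Proof of Theorem 5

In a location family, for each shape $g$ and each real $t$, there is a shape $g^t$ with $f_{\eta,g^t}=f_{\eta+t,g}$ for all $\eta$. In the logistic case $g^t=(g\circ\phi_t)\phi_t'$, where $\phi_t(u)=u/\{u+e^t(1-u)\}$. Hence $C_{g^t}\le C(1+C_g)$ for $|t|\le1/2$.

Let $\mu_a$ be the prior of Step 1 in Section 6.4. Let $\mu_{a'}$ be its analogue with exponent $a'$, built for the uniform prior on $[-1/2,3/2]$. Let $\mu'$ be the law of $g^t$, where $g\sim\mu_{a'}$ and, independently, $t=\pm1/2$ with equal probabilities. Set $\pi_1=(\mu_a+\mu')/2$.

Lemma 7(ii) gives $\pi_1(\tilde{\mathcal F})=0$. Condition (R) and the bound on $C_g$ follow as in Step 5, keeping the indices with $m^a\le8n\rho_n$ in $\mu_a$ and those with $m^{a'}\le8n\rho_n$ in $\mu'$.

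Suppose that the parameter is known. By Lemma 7(ii), the shapes charged by $\mu'$ have affinity with the uniform bounded away from one. Choose $s\in(a,1)$. Those with $m^{a'}\le n^s$ number $e^{o(n)}$, so they are negligible by (5) and (12). The others have total mass at most $e^{-n^s/2}$ and are negligible too. Hence $H_n^0/n^{a-1}\to1$.

Suppose now that it is unknown. Since $\eta+t$ is uniform on $[-1/2,3/2]$, the component $\nu\otimes\mu'$ induces on densities exactly the embedded prior built from $\mu_{a'}$. Applying (12) to both components shows that $\mu_a$ is negligible. Step 1 gives the lower bound on $H_n$, because the distance to $\mathcal F$ is at least the distance to the larger family. Theorem 1, applied to $\mu_{a'}$ with $r_n=n^{a'}$ and $L_n=C\log^2n$, gives the upper bound on $\bar H_n$. ∎

### 6.7. Proof of Theorem 6

The density $f_{\eta,g}$ has hazard $\eta\xi_j$ on $I_j=[\beta\eta^{-1}\log j,\ \beta\eta^{-1}\log(j+1))$. Put
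$$\theta=\beta\eta_0/\eta,\qquad J(\eta)=n^{1/(1+\theta)},$$
and let $\theta_*$ and $J_*$ be their values at $\eta_-$. Then $P_0(I_j)\asymp j^{-1-\theta}$ and $J(\eta)^{-\theta}=J(\eta)/n$. The function $J$ is increasing, and the rate to be proved is $J_*/n$.

For densities with hazards $z,z'$ and survival functions $\bar F,\bar F'$,

$$h^2=\int_0^\infty\sqrt{\bar F\bar F'}\,(\sqrt z-\sqrt{z'})^2,\qquad\big|\sqrt{\bar F}-\sqrt{\bar F'}\big|\le h.\tag{14}$$

The identity holds because $(z+z')\sqrt{\bar F\bar F'}$ is the derivative of $-2\sqrt{\bar F\bar F'}$. For the censored variables $X\wedge x_0$, it holds with the integral restricted to $[0,x_0]$.

*Step 1: the denominator.* Restrict the prior to $\eta\le\eta_-+1/\log n$, where $J=J(\eta)\asymp J_*$. Restrict it further to $|\xi_j-\eta_0/\eta|\le(j/J)^{(1+\theta)/2}$ for all $j\le J$. By Stirling's formula this set has mass at least $e^{-CJ_*}$. On it, with $\varphi(x)=x-1-\log x$,
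$$\int f_0\log\frac{f_0}{f_{\eta,g}}=\sum_jP_0(I_j)\,\varphi(\eta\xi_j/\eta_0)\le C\sum_jj^{-1-\theta}(\xi_j-\eta_0/\eta)^2\le CJ_*/n.$$
The positive part of $\sum_i\log(f_0/f_{\eta,g})(X_i)$ thus has mean at most $CJ_*+1$. Jensen's and Markov's inequalities give $R_n\ge\exp(-J_*\log n)$ w.h.p.

*Step 2: small balls.* Let $\eta,\eta'\in\Theta_0$ and $\theta'=\beta\eta'/\eta$. We show that for small $s$, uniformly in $\eta,\eta'$,

$$\pi_1[h^2(f_{\eta,g},f_{\eta'})\le s]\le\exp(-cs^{-1/\theta'}).\tag{15}$$

Let $\Gamma\ge4$ and $k=\lfloor(\Gamma s)^{-1/\theta'}\rfloor-1$. On $I_1,\dots,I_k$ the survival function of $f_{\eta'}$ is at least $\Gamma s$. If $h^2\le s$, the second part of (14) gives $\sqrt{\bar F\bar F'}\ge\Gamma s/2$ there. Each of these intervals has length at least $c/k$, so the first part gives
$$\sum_{j\le k}(\xi_j-\eta'/\eta)^2\le Ck/\Gamma.$$
This Euclidean ball has prior probability at most $(C'/\Gamma)^{k/2}$. Taking $\Gamma$ large proves (15).

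*Step 3: distant densities.* We show that $B_n=\{h^2(f_{\eta,g},f_0)>J(\eta)\log^2n/n\}$ is negligible.

Cut $\Theta_0$ into $O(n^4)$ intervals of length at most $n^{-4}$. For an interval with right end $\bar\eta$, put $k=\lceil J(\bar\eta)\rceil$ and $x_0=\beta\bar\eta^{-1}\log k$. Then $k\asymp J(\eta)$ on the interval, and $\bar F_0(x_0)\le k/n$. The hazard on $[0,x_0]$ depends only on $\eta$ and $\xi_1,\dots,\xi_k$.

Cut the range of $(\xi_1,\dots,\xi_k)$ into $\exp\{O(k\log n)\}$ cubes of side at most $n^{-4}$. Within one interval and one cube, heights differ by $O(n^{-4})$ and knots by $O(n^{-4}\log n)$. Hence $\int_0^{x_0}|z-z'|\le n^{-2}$, and by (14) the censored laws are within $1/n$ in Hellinger distance.

Censoring lowers $h^2=h^2(f_{\eta,g},f_0)$ by at most
$$2\sqrt{\bar F(x_0)\bar F_0(x_0)}\le2k/n+2h\sqrt{k/n},$$
which is $o(h^2)$ on $B_n$. So, for a cell that meets $B_n$, every mixture is at squared distance at least $ck\log^2n/n$ from $f_0$ after censoring, and hence also before. By (5), $E_0R_n(B_n)^{1/2}\le\exp(-cJ_*\log^2n)$. With Step 1, this proves the claim.

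*Step 4: conclusion.* Fix a small $\varepsilon>0$. If $\eta\ge\eta_-+\varepsilon$, then $J(\eta)\ge J_*n^c$. By (15) with $\eta'=\eta_0$, the complement of $B_n$ has conditional prior mass at most $\exp\{-cJ(\eta)/\log^Cn\}$ given $\eta$. Thus $\{\eta\ge\eta_-+\varepsilon\}$ is negligible, and w.h.p.
$$\bar H_n\le2J(\eta_-+\varepsilon)\log^2n/n.$$

For the lower bound put $s_n=n^{-\varepsilon}J_*/n$. Suppose that $(\eta,g)\notin B_n$ and $h^2(f_{\eta,g},\mathcal F)\le s_n$. Then $h^2(f_{\eta,g},f_{\eta'})\le4s_n$ for some $\eta'$ in a grid of mesh $1/n$. Necessarily $\eta'=\eta_0+o(1)$, so $\theta'\le\theta_*+o(1)$. By (15), this event has prior mass at most
$$Cn\exp\{-cs_n^{-1/(\theta_*+o(1))}\}\le\exp(-J_*n^{c}),$$
so it is negligible, and $H_n\ge s_n/2$ w.h.p. Letting $\varepsilon\to0$ gives the exponent $-\theta_*/(1+\theta_*)$ for both $H_n$ and $\bar H_n$.

The same four steps, with $\eta$ and $\eta'$ fixed at $\eta_0$ and $\theta_*=\beta$, give the exponent of $H_n^0$. ∎
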